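# The exact $L_1$-rate of the silhouette over VC-classes under a logarithmic moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Polonik's silhouette estimates a density $f$ on $\mathbf R^d$ whose contour clusters $\{f\ge\lambda\}$ belong to a given class $\mathbb C$. Let $\mathbb C$ be a VC-class satisfying the usual existence and measurability conditions, and let $f$ be a non-uniform density in this model with $\int f|\log f|^q<\infty$ for some $q>1$. We determine the order of the $L_1$-risk from above and from below. It is given by an explicit functional of the law of $\log f(X)$, and therefore agrees with the order for the Grenander estimator at the decreasing rearrangement of $f$. The order is $n^{-1/3}$, with no logarithm and no loss from the tails, unless the volume of the clusters has derivative zero at almost every level. In that case it is smaller. Neither boundedness of $f$ nor a condition on critical levels is needed. We also improve the known upper bounds for the silhouette over classes of polynomial entropy with inclusion.

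## 1. Introduction

We determine how fast the density estimator of Polonik [15] converges in $L_1$. The model $F_{\mathbb C}$ consists of the densities $f$ on $\mathbf R^d$ whose clusters $\Gamma(\lambda)=\{f\ge\lambda\}$, $\lambda>0$, belong to a class $\mathbb C$, such as the balls, the ellipsoids or the unions of $k$ intervals. The estimator $f_n$, called the silhouette in [16], integrates excess mass estimators of the clusters over all levels.

Put $\varphi(\lambda)=\mathrm{Leb}(\Gamma(\lambda))$ and $\Psi(\eta)=\int_0^\eta\varphi$. For a VC-class, Theorem 3.2 of [15] bounds the $L_1$-distance by
$$d_1(f_n,f)=O_P\big(\Psi(n^{-1/3}(\log n)^{1/3})\big).\tag{1.1}$$
It assumes that $f$ is bounded and has finitely many critical levels, that is, points where $\varphi$ is not differentiable. The bound is sensitive to the tails. For the Cauchy density on $\mathbf R^d$ it is $(\log n/n)^{1/(3d+3)}$. We shall see that the risk in this example has order exactly $n^{-1/3}$ in every dimension.

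More is known for the intervals $[0,x]$, where $f_n$ is the Grenander estimator. For smooth, strictly decreasing densities on a compact interval, Groeneboom [11] showed that $n^{1/3}d_1(f_n,f)$ tends to a multiple of $\int|ff'|^{1/3}$. Birgé [5] bounded the risk at every decreasing density in terms of approximation by step functions, and treated unimodal densities in [6]. These results use the concave majorant of the empirical distribution function. For a general class there is no such representation, and the estimated clusters need not even be nested.

Other estimators have been studied under VC-type conditions. Baraud and Birgé [1] obtain Hellinger bounds with logarithmic factors for $\rho$-estimators. Baraud, Halconruy and Maillard [2] bound the $L_1$-risk of a test-based estimator by an approximation error plus $\sqrt{D/n}$, where $D$ is a VC-dimension attached to the approximating density. For the excess mass set at one fixed regular level, Berthet and Einmahl [3] prove a limit theorem at rate $n^{-1/3}$. None of these results determines the risk of the silhouette.

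Our main result is
$$\mathbf E\,d_1(f_n,f)\asymp R(1/n),$$
with $R$ defined in (2.2) below. It holds for every VC-class satisfying assumption (A) of Section 2 and every non-uniform $f\in F_{\mathbb C}$ with

**(M)** $\quad\int f|\log f|^q\,dx<\infty$ for some $q>1$.

Condition (M) is weak. By Hölder's inequality it holds whenever $\int f^{1+\varepsilon}$ and $\int|x|^\varepsilon f$ are finite for some $\varepsilon>0$. The result follows from finite sample upper and lower bounds that do not require (M).

Section 2 introduces the estimator and the functional $R$. Section 3 states the results, including an improvement of Theorem 3.4 of [15] for richer classes. Section 4 contains some remarks, and Section 5 the proofs.

## 2. The density estimator

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ and density $f\in F_{\mathbb C}$. The density may be infinite on a null set. Let $F_n$ be the empirical measure. An *empirical generalized $\lambda$-cluster* $\Gamma_n(\lambda)$ is a maximizer of $H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb}$ over $\mathbb C$. The silhouette is
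$$f_n(x)=\int_0^\infty \mathbb 1_{\Gamma_n(\lambda)}(x)\,d\lambda.\tag{2.1}$$
Throughout the paper we assume:

**(A)** *$\mathbb C$ is a class of Borel sets containing $\emptyset$. The maximizers exist for all $\lambda>0$ and are chosen jointly measurably. There is a countable subclass of $\mathbb C$ such that every $\mathbb 1_C$, $C\in\mathbb C$, is the pointwise limit of a sequence of indicators from this subclass.*

The results hold for every such choice of maximizers. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$.

*The rate functional:*

Let $Y=\log f$, let $\nu$ be the law of $Y(X_1)$, and let $B(y,t)=[y-t,y+t]$.

**Definition:** For $z>0$ put
$$\rho_z(y)=\min\{t>0:\ t^2\,\nu(B(y,t))\ge z\},\qquad R(z)=\int\min(\rho_z,1)\,d\nu.\tag{2.2}$$

A region of probability $p$ permits a relative accuracy of about $(np)^{-1/2}$. Thus $\rho_{1/n}(y)$ is the smallest $t$ for which the region $\{|Y-y|\le t\}$ permits accuracy $t$. Balance equations of a similar kind describe the pointwise rates of monotone estimators (Cator [8]).

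Remainder terms will be expressed through
$$\mu(s)=e^s\varphi(e^s),\qquad \Theta(u)=\int_{\mathbf R}\min(\mu(s),u)\,ds.$$
The function $\mu$ is a probability density bounded by one, and $\Theta(Ku)\le K\Theta(u)$ for $K\ge1$. Both $R$ and $\Theta$ depend on $f$ only through $\varphi$. Since $\varphi$ is monotone, $\varphi'$ exists almost everywhere, and we set
$$J(f)=\int_0^\infty\lambda^{1/3}|\varphi'(\lambda)|^{2/3}\,d\lambda .$$
For a smooth, strictly decreasing density on an interval, $J(f)$ is Groeneboom's integral $\int|ff'|^{1/3}$.

**Proposition 2.1:** *Let $0<z\le1\le K$.*

(a) $\sqrt z\le R(z)\le R(Kz)\le\sqrt K\,R(z)$.

(b) $R(z)\lesssim\int\min(\mu,z^{1/3}\mu^{2/3})\,ds$.

(c) *For every countable measurable partition $(A_j)$ of $\mathbf R^d$ and all $a_j\ge0$,*
$$R(z)\le\sum_j\Big[6\int_{A_j}|f-a_j|\,dx+\sqrt{2zF(A_j)}\Big].$$

(d) *Suppose that (M) holds. Then $\int\mu^\gamma<\infty$ for $1/(q+1)<\gamma\le1$, and $\Theta(u)=O(u^{1/2+\varepsilon})$ as $u\to0$ for some $\varepsilon>0$. Moreover $J(f)<\infty$ and $z^{-1/3}R(z)\to2^{-1/3}J(f)$ as $z\to0$.*

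Part (c) bounds $R$ by a functional of the type that Birgé [5] used for the Grenander estimator.

## 3. Asymptotic results

*Rates of convergence:*

We say that $\mathbb C$ has VC-dimension at most $V$, where $V\ge1$, if it shatters no set of $V+1$ points. We start with the finite sample bounds.

**Theorem 3.1:** *There are universal constants $c_1,c_2>0$ with the following property. Let $\mathbb C$ have VC-dimension at most $V$, let $n\ge V$, and put $\ell=\log(en/V)$. For every $f\in F_{\mathbb C}$,*

(a) $\quad\mathbf E\,d_1(f_n,f)\le c_2\big[R(V/n)+\Theta(V\ell^2/n)\big]$,

(b) $\quad\mathbf E\,d_1(f_n,f)\ge c_1V^{-2}R(1/n)-c_2\big[n^{-1/2}+\Theta(V^4\ell^3/n)\big]$.

We call $f$ *uniform* if $\nu$ is a point mass.

**Theorem 3.2 (Exact rate):** *Let $\mathbb C$ have VC-dimension at most $V$. If $f\in F_{\mathbb C}$ satisfies (M) and is not uniform, then*
$$0<\liminf_{n\to\infty}\frac{\mathbf E\,d_1(f_n,f)}{R(1/n)}\le\limsup_{n\to\infty}\frac{\mathbf E\,d_1(f_n,f)}{R(1/n)}\le c_2\sqrt V .$$

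Under these assumptions the geometry of the clusters does not influence the order of the risk. In particular, the order equals that of the Grenander estimator at the decreasing density with the same function $\varphi$.

**Corollary 3.3:** *Let $\mathbb C$ have VC-dimension at most $V$ and let $f\in F_{\mathbb C}$.*

(a) *Under (M),*
$$V^{-2}J(f)\lesssim\liminf_n n^{1/3}\,\mathbf E\,d_1(f_n,f)\le\limsup_n n^{1/3}\,\mathbf E\,d_1(f_n,f)\lesssim V^{1/3}J(f).$$
*So the risk is $o(n^{-1/3})$ if $\varphi'=0$ almost everywhere, and has exact order $n^{-1/3}$ otherwise.*

(b) *Suppose that $f\le M$ and $\mathrm{Leb}\{f>0\}\le L$, and put $S=\log(eML)$. For $n\ge VS^2$,*
$$\mathbf E\,d_1(f_n,f)\lesssim(VS/n)^{1/3}.$$

For the class of intervals, the order in $S$ and $n$ in (b) is the minimax order found by Birgé [4].

**Examples:** Let $\mathbb C$ be the class of closed balls or ellipsoids.

(i) For the standard normal density, (1.1) gives $n^{-1/3}(\log n)^{1/3+d/2}$. For the spherical Student density with $a$ degrees of freedom it gives $(\log n/n)^{a/(3d+3a)}$. In both cases the exact order is $n^{-1/3}$.

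(ii) Every law $\nu$ arises from a radially decreasing density, by taking $\varphi(\lambda)=\int_{y\ge\log\lambda}e^{-y}d\nu(y)$. Let $\nu$ be a Cantor measure of dimension $\beta\in(0,1)$, so that $\nu(B(y,t))\asymp t^\beta$ for $y$ in its support and $t\le1$. Then $f$ has infinitely many critical levels, and the exact order is $n^{-1/(2+\beta)}$. Thus every exponent between $1/3$ and $1/2$ occurs.

For richer classes, let $N_I(\varepsilon,\mathbb C,F)$ be the least number of pairs $C'\subset C''$ with $F(C''\setminus C')<\varepsilon$ such that every member of $\mathbb C$ lies between the sets of some pair.

**Theorem 3.4:** *Let $f\in F_{\mathbb C}$, and suppose that $\log N_I(\varepsilon,\mathbb C,F)\le A\varepsilon^{-r}$ for all $\varepsilon>0$, where $A,r>0$. Put*
$$\alpha_n=\begin{cases}n^{-1/(3+r)},&r<1,\\ n^{-1/4}(\log n)^{1/2},&r=1,\\ n^{-1/(2r+2)},&r>1,\end{cases}\qquad\gamma=\max\Big(\frac2{3+r},\frac12\Big).$$
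*Then for $n\ge3$,*
$$\mathbf E\,d_1(f_n,f)\le c(A,r)\int\min(\mu,\alpha_n\mu^\gamma)\,ds.$$
*Under (M) the risk is therefore $O(\alpha_n)$.*

**Remark 3.5:** Theorem 3.4 of [15] gives $O_P(\Psi(\alpha_n))$, with $\log n$ in place of $(\log n)^{1/2}$ when $r=1$. It requires a bounded density with finitely many critical levels.

Under (A), our bounds imply that theorem and (1.1) even when (M) fails. Indeed, let $f\le M$ and split the integral at $s=\log\alpha$. Since $\alpha\varphi(\alpha)\le\Psi(\alpha)$, we obtain for $0<\gamma<1$ and $\alpha\to0$
$$\int\min(\mu,\alpha\mu^\gamma)\,ds\le\Psi(\alpha)+\gamma^{-1}\alpha(M\varphi(\alpha))^\gamma=O(\Psi(\alpha)).$$
Likewise $\Theta(u)\le\Psi(\alpha)+u\log(M/\alpha)$. For a VC-class and any bounded $f\in F_{\mathbb C}$, the risk is thus $O(\Psi(n^{-1/3}))$.

*The case of uniform and step densities:*

For a uniform density and a VC-class, Corollary 3.6(a) of [15] gives the rate $n^{-1/2}\log n$. The logarithm can be removed here as well.

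**Corollary 3.6:** *Let $\mathbb C$ have VC-dimension at most $V$. If $f\in F_{\mathbb C}$ takes $k$ positive values, then $\limsup_n\sqrt n\,\mathbf E\,d_1(f_n,f)\lesssim\sqrt{kV}$.*

## 4. Concluding Remarks

◆ *Uniform densities:* They have to be excluded from the lower bound in Theorem 3.2. If $f$ is uniform on $C$ and $\mathbb C=\{\emptyset,C\}$, then $f_n=f$.

◆ *Estimation of the clusters:* The upper bounds are proved for the larger loss $\int\mathrm{Leb}(\Gamma_n(\lambda)\,\Delta\,\Gamma(\lambda))\,d\lambda$. Under the assumptions of Theorem 3.2 its expectation therefore also has order $R(1/n)$. Cancellation between overlapping empirical clusters gains at most a constant factor.

◆ *The method:* The basic inequality for empirical clusters is taken from [15]. That small local envelopes remove logarithms from VC bounds is known from Giné and Koltchinskii [10]. We apply this on shells of levels around $\lambda$, and integrate over $\lambda$ with Lemma 5.2, which needs no regularity of $\varphi$. The lower bound shows that $f_n$ reproduces the fluctuations of $F_n$ on a slightly coarser scale. This is in the spirit of the theorem of Kiefer and Wolfowitz [14] on concave majorants.

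◆ *What is not settled:* The powers of $V$ in the upper and lower bounds differ, and we do not claim that the remainders $\Theta$ are sharp. Theorem 3.4 is only an upper bound. Unlike the results of [1, 2], ours assume that the model is correct.

## 5. Proofs

We repeatedly use the elementary inequality
$$|a-b|\ge\tfrac12\max(a,b)\min(1,|\log a-\log b|),\qquad a\ge0,\ b>0.\tag{5.1}$$

**Proof of Proposition 2.1:** The definition gives $\sqrt z\le\rho_z\le\rho_{Kz}\le\sqrt K\rho_z$, which proves (a). It also shows that $\rho_z$ is 1-Lipschitz.

An interval $I$ of length at most $t$ is contained in $B(y,t)$ for each $y\in I$. Hence, for every $z>0$,
$$\nu(I\cap\{\rho_z>t\})\le z/t^2.\tag{5.2}$$
For $t\le1$, the interval $[k,k+1)$ is covered by at most $2/t$ such intervals. Also $\nu([k,k+1))\le e^{k+1}\varphi(e^k)\le e^2\mu(s)$ for $s\in[k-1,k]$. Summing over the integers $k$ gives
$$\nu\{\rho_z>t\}\le e^2\,\Theta(z/t^3),\qquad 0<t\le1.\tag{5.3}$$
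Now $R(z)=\int_0^1\nu\{\rho_z>t\}\,dt$ and $\int_0^\infty\min(\mu,z/t^3)\,dt=\frac32z^{1/3}\mu^{2/3}$. This proves (b).

For (c), put $\bar\rho=\min(\rho_z,1)$. We bound $\int_{A_j}\bar\rho(Y)\,dF$ by the $j$-th summand. This is trivial unless $a_j>0$ and $p=F(A_j)>0$. In that case let $y_0=\log a_j$. By (5.1),
$$b:=\int_{A_j}\min(1,|Y-y_0|)\,dF\le2\int_{A_j}|f-a_j|\,dx.$$
If $2b/p<1$, Markov's inequality gives $\nu(B(y_0,2b/p))\ge p/2$. So in all cases $\bar\rho(y_0)\le2b/p+\sqrt{2z/p}$. The Lipschitz property then yields $\int_{A_j}\bar\rho(Y)\,dF\le3b+\sqrt{2zp}$.

For (d), note that $\mu$ is the density of $Y(X_1)-W$, where $W$ is an independent standard exponential variable. So (M) gives $\int|s|^q\mu(s)\,ds<\infty$, and Hölder's inequality gives $\int\mu^\gamma<\infty$ in the stated range. Since
$$\Theta(u)\le u^{1-\gamma}\int\mu^\gamma\,ds\tag{5.4}$$
and some $\gamma<1/2$ is admissible, the assertion on $\Theta$ follows.

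The absolutely continuous part of $\nu$ has density $g(s)=e^{2s}|\varphi'(e^s)|$, and $\int g^{2/3}=J(f)$. As $t\to0$, the ratio $\nu(B(y,t))/(2t)$ tends to $g(y)\in(0,\infty)$ almost everywhere for this part, and to infinity almost everywhere for the singular part. Accordingly, $z^{-1/3}\bar\rho(y)$ tends to $(2g(y))^{-1/3}$ or to zero. By (5.3), $\nu\{z^{-1/3}\bar\rho>u\}\le e^2\Theta(u^{-3})$. This bound is integrable over $u>0$ because $\int\mu^{2/3}<\infty$. The functions $z^{-1/3}\bar\rho$ are therefore uniformly integrable, and the limit follows. □

*Notation and basic inequalities:*

Write $Z=F_n-F$, and $|D|=\mathrm{Leb}(D)$ for sets. For $s\in\mathbf R$ let
$$\Gamma_s=\Gamma(e^s),\quad D_s^+=\Gamma_n(e^s)\setminus\Gamma_s,\quad D_s^-=\Gamma_s\setminus\Gamma_n(e^s),\quad D_s=D_s^+\cup D_s^-.$$
The function $E_n(\lambda)=\max_{\mathbb C}H_{n,\lambda}$ is convex with values in $[0,1]$, and $-|\Gamma_n(\lambda)|$ is a subgradient at $\lambda$. Hence $\int|\Gamma_n(\lambda)|\,d\lambda\le1=\int\varphi$, and
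$$d_1(f_n,f)\le\int e^s|D_s|\,ds\le2\int e^s|D_s^-|\,ds.\tag{5.5}$$
Put $Q_s=\int_{D_s}|f-e^s|\,dx$. Since $\Gamma_s\in\mathbb C$,
$$\Delta_s:=E_n(e^s)-H_{n,e^s}(\Gamma_s)=Z(D_s^+)-Z(D_s^-)-Q_s\ge0 .$$
We work with the random variable
$$G_s=\Delta_s+\tfrac12Q_s=Z(D_s^+)-Z(D_s^-)-\tfrac12Q_s .$$
By (5.1),
$$0\le\Delta_s\le G_s,\qquad\int_{D_s}\max(f,e^s)\min(1,|Y-s|)\,dx\le2Q_s\le4G_s.\tag{5.6}$$
On $D_s^-$ we have $f\ge e^s$. Splitting this set according to whether $Y\le s+t$ gives
$$e^s|D_s^-|\le\nu(B(s,t))+4G_s/t,\qquad0<t\le1.\tag{5.7}$$
Trivially, also $e^s|D_s^-|\le\mu(s)$.

To account for distant levels we use a smoothed version of $\nu(B(s,t))$:
$$\nu_t(s)=\int(1+|y-s|/t)^{-3}\,d\nu(y)\ \ge\ \tfrac18\,\nu(B(s,t)).$$
The map $t\mapsto t^2\nu_t(s)$ increases continuously from $0$ to $\infty$. For $w>0$ let $h_w(s)$ be the solution of $t^2\nu_t(s)=w$. At $t=2\rho_w(s)$ the map is at least $4(2/3)^3w>w$, so
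$$h_w\le2\rho_w.\tag{5.8}$$
The next three results are proved at the end of the section.

**Proposition 5.1:** *In the setting of Theorem 3.1 let $z=V/n$. For all $s$ and $0<t\le1/\ell$,*
$$\mathbf EG_s\lesssim z/t+\sqrt{z\,\nu_t(s)}.$$

**Lemma 5.2:** *For $w>0$ and $0<\varepsilon\le1$,*
$$\int_{\{h_w\le1\}}\nu_{\varepsilon h_w(s)}(s)\,ds\le24\,\varepsilon R(w).$$
*In particular, $w\int_{\{h_w\le1\}}h_w^{-2}\,ds\le24R(w)$.*

**Lemma 5.3:** *Let $\psi:\mathbf R\to[0,1]$ be Lipschitz with compact support, and set $\psi(\pm\infty)=0$. Then*
$$\int\psi(Y)(f_n-f)\,dx\ge Z(\psi(Y))-\int T_\psi(s)\,ds,$$
*where*
$$T_\psi(s)=|\psi'(s)|G_s+e^s\int_{D_s^+}(\psi(s)-\psi(Y))_+\,dx+e^s\int_{D_s^-}(\psi(Y)-\psi(s))_+\,dx.$$

**Proof of Theorem 3.1(a):** Let $w\ge z=V/n$. If $h_w(s)>1/\ell$, then $\nu_{1/\ell}(s)\le w\ell^2$. By (5.7) and Proposition 5.1 with $t=1/\ell$, we get $e^s\mathbf E|D_s^-|\lesssim w\ell^2$. Together with the trivial bound $\mu(s)$, this gives
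$$\int_{\{h_w>1/\ell\}}e^s\,\mathbf E|D_s^-|\,ds\lesssim\Theta(w\ell^2).\tag{5.9}$$
Now take $w=z$. If $h_z(s)\le1/\ell$, the choice $t=h_z(s)$ gives $e^s\mathbf E|D_s^-|\lesssim z/h_z(s)^2$. By Lemma 5.2 these levels contribute $\lesssim R(z)$. The assertion follows from (5.5). □

**Proof of Theorem 3.1(b):** Let $w=K/n$, where $K\ge V$ is chosen at the end. Write $\rho=\rho_w$ and $h=h_w$.

*Step 1: Disjoint intervals of levels.* The set $U=\{\rho\le1/(6\ell)\}$ is closed. It is bounded because $\nu(B(y,1))\ge w$ on $U$. Choose $y_1,y_2,\dots$ successively, writing $\rho_i=\rho(y_i)$. The point $y_i$ minimizes $\rho$ over those $y\in U$ for which
$$|y-y_j|\ge2\rho(y)+2\rho_j\quad\text{for all }j<i.$$
The intervals $B(y_i,2\rho_i)$ have disjoint interiors, and $\nu(B(y_i,\rho_i))\ge w/\rho_i^2\ge w$. So the construction stops after finitely many steps, possibly none.

Each $y\in U$ is excluded at some first step $i$. For this $i$ we have $\rho_i\le\rho(y)$ and $|y-y_i|<4\rho(y)$. Hence $U$ is covered by the sets
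$$U_{ij}=\{y:\ 2^j\rho_i\le\rho(y)<2^{j+1}\rho_i,\ |y-y_i|\le2^{j+3}\rho_i\},\qquad j\ge0.$$
With $t=2^{j-1}\rho_i$, the set $U_{ij}$ lies in 32 intervals of length $t$. By (5.2), $\nu(U_{ij})\le32w/t^2$, and so $\int_{U_{ij}}\rho\,d\nu\lesssim2^{-j}w/\rho_i$. Using (5.3) for the complement of $U$, we find
$$R(w)\lesssim\sum_i w/\rho_i+\Theta(w\ell^3).\tag{5.10}$$

Let $\psi_i(y)=\min\{1,(2-|y-y_i|/\rho_i)_+\}$. The sets $\{\psi_i>0\}$ are disjoint, so Lemma 5.3 gives
$$d_1(f_n,f)\ge\sum_i\Big(\int\psi_i(Y)(f_n-f)\,dx\Big)_+\ge\sum_i\big(Z(\psi_i(Y))\big)_+-\int\sum_iT_{\psi_i}(s)\,ds.\tag{5.11}$$

*Step 2: The main term.* Let $\Sigma$ be a sum of $n$ i.i.d. centred variables bounded by one, each with variance $\sigma^2\ge1/n$. Then $\mathbf E\Sigma^4\le4n^2\sigma^4$, and Hölder's inequality gives
$$\mathbf E\Sigma_+=\tfrac12\mathbf E|\Sigma|\ge\tfrac12(\mathbf E\Sigma^2)^{3/2}(\mathbf E\Sigma^4)^{-1/2}\ge\tfrac14\sigma\sqrt n.\tag{5.12}$$
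For all $i$ except at most one, $\nu\{\psi_i=0\}\ge1/2$. For these $i$,
$$\mathrm{Var}\,\psi_i(Y(X_1))\ge\nu\{\psi_i=1\}\,\nu\{\psi_i=0\}\ge\frac{w}{2\rho_i^2}\ge\frac1n.$$
For every $i$ we have $\sqrt{w/n}\,/\rho_i=K^{-1/2}w/\rho_i\le n^{-1/2}$, since $\rho_i\ge\sqrt w$. Therefore
$$\sum_i\mathbf E\big(Z(\psi_i(Y))\big)_+\ge\frac1{4\sqrt2}\Big(K^{-1/2}\sum_i w/\rho_i-n^{-1/2}\Big).\tag{5.13}$$

*Step 3: The error term.* By (5.8) and the Lipschitz property of $\rho$, we have $h(s)\le2(\rho_i+|s-y_i|)$. We claim that
$$|\psi_i(y)-\psi_i(s)|\le10\,|y-s|/h(s)\quad\text{for all }y,s.$$
If $|s-y_i|\le4\rho_i$, this holds because $h(s)\le10\rho_i$. Otherwise $\psi_i(s)=0$, and $\psi_i(y)\ne0$ forces $|y-s|\ge|s-y_i|/2\ge h(s)/5$. This proves the claim.

Suppose that $h(s)\le1/\ell$. At each point at most one $\psi_i$ is positive. So the claim and (5.6) give $\sum_iT_{\psi_i}(s)\le50\,G_s/h(s)$ for almost all such $s$. Apply Proposition 5.1 with $t=\varepsilon h(s)$, where $\varepsilon=(z/w)^{1/3}$. The Cauchy–Schwarz inequality and Lemma 5.2 yield
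$$\int_{\{h\le1/\ell\}}\frac{\mathbf EG_s}{h(s)}\,ds\lesssim\int_{\{h\le1\}}\Big[\frac z{\varepsilon h(s)^2}+\frac{\sqrt{z\,\nu_{\varepsilon h(s)}(s)}}{h(s)}\Big]ds\lesssim\Big[\frac z{\varepsilon w}+\sqrt{\frac{\varepsilon z}w}\,\Big]R(w).$$
The last bracket equals $2(V/K)^{2/3}$.

Suppose next that $h(s)>1/\ell$. On $B(y_i,2\rho_i)$ we have $h\le6\rho_i\le1/\ell$, so $s$ lies outside the support of every $\psi_i$. Hence $\sum_iT_{\psi_i}(s)\le e^s|D_s^-|$, and (5.9) applies.

*Step 4: Conclusion.* Inserting these bounds, (5.10) and (5.13) into (5.11) gives, with universal $c,c'>0$,
$$\mathbf E\,d_1(f_n,f)\ge\big[cK^{-1/2}-c'(V/K)^{2/3}\big]R(w)-c'\big[n^{-1/2}+\Theta(w\ell^3)\big].$$
Take $K=K_0V^4$. The first bracket becomes $(cK_0^{-1/2}-c'K_0^{-2/3})V^{-2}$, which is positive for a large universal $K_0$. Finally, $R(w)\ge R(1/n)$. □

**Proof of Theorem 3.2:** By Proposition 2.1(d), both terms $\Theta$ in Theorem 3.1 are $o(n^{-1/2})$. The upper bound thus follows from Proposition 2.1(a). By Theorem 3.1(b), the lower bound follows once we show that
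$$\liminf_n\sqrt n\,\mathbf E\,d_1(f_n,f)>0.\tag{5.14}$$

As $\nu$ is not a point mass, there is a function $\psi$ as in Lemma 5.3 with $\mathrm{Var}\,\psi(Y(X_1))>0$. Let $b$ be the right endpoint of its support. The map $\lambda\mapsto\psi(\log\lambda)$ is Lipschitz on $[0,\infty)$, say with constant $L_\psi$. Hence $T_\psi(s)\le L_\psi e^s(G_s+Q_s)\le3L_\psi e^sG_s$ almost everywhere, and $T_\psi(s)=0$ for $s>b$. It follows that
$$d_1(f_n,f)\ge\big(Z(\psi(Y))\big)_+-3L_\psi\int_{-\infty}^be^sG_s\,ds.$$
Proposition 5.1 with $t=1/\ell$ gives $\sqrt n\,\mathbf EG_s\lesssim V\ell/\sqrt n+\sqrt{V\nu_{1/\ell}(s)}$. This is bounded in $n$ and $s$, and tends to zero unless $s$ is an atom of $\nu$. By dominated convergence the integral has expectation $o(n^{-1/2})$. Now (5.12) gives (5.14). □

**Proof of Corollaries 3.3 and 3.6:** Corollary 3.3(a) follows from Theorem 3.1 and Proposition 2.1(d).

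For 3.3(b), note that $\mu(s)\le Le^s$ and that $\mu(s)=0$ for $s>\log M$. Splitting at $s=-\log L$ and using Hölder's inequality gives $\int\mu^\gamma\lesssim S^{1-\gamma}$ for $\gamma\in\{1/4,2/3\}$. With $z=V/n$, Proposition 2.1(b) gives $R(z)\lesssim(Sz)^{1/3}$. Since $Sz\le\sqrt z$, (5.4) gives
$$\Theta(z\ell^2)\lesssim(Sz\ell^2)^{3/4}\le(Sz)^{1/3}z^{5/24}\ell^{3/2}\lesssim(Sz)^{1/3}.$$

In Corollary 3.6, condition (M) holds, and Proposition 2.1(c) gives $R(V/n)\le\sqrt{2kV/n}$. In both cases Theorem 3.1(a) completes the proof. □

**Proof of Theorem 3.4:** Here constants may depend on $A$ and $r$. We use the following standard peeling bound, which is proved below. For a countable class $\mathbb D$ of sets put
$$\omega(\delta)=\mathbf E\sup\{|Z(D)|:D\in\mathbb D,\ F(D)\le\delta\},$$
with $\sup\emptyset=0$. By (A), all classes derived from $\mathbb C$ in what follows may be treated as countable.

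**Lemma 5.4:** *Let $0<u\le1$ and $\delta_0>0$. If $\omega(\delta)\le u\delta/8$ for all $\delta\ge\delta_0$, then*
$$\mathbf E\sup_{D\in\mathbb D}\big(|Z(D)|-uF(D)\big)_+\lesssim u\delta_0+\frac1{nu}.$$

We also use the maximal inequality of Han [12, Theorem 2.3 and Remark 2.4]. If $\log N_I(\varepsilon,\mathbb D,F)\le A\varepsilon^{-r}$ for all $\varepsilon>0$, then for $\delta\ge n^{-1/(1+r)}$,
$$\omega(\delta)\lesssim n^{-1/2}\delta^{(1-r)/2}\quad(r<1),\qquad\omega(\delta)\lesssim\alpha_n^2\quad(r\ge1).$$
This applies to both classes $\{C\setminus\Gamma_s\}$ and $\{\Gamma_s\setminus C\}$, $C\in\mathbb C$.

Fix $t\in(0,1]$, and put $\kappa=\gamma/(1-\gamma)$ and $b=\alpha_n(\alpha_n/t)^\kappa$. Thus $b=(nt^2)^{-1/(1+r)}$ for $r<1$, and $b=\alpha_n^2/t$ for $r\ge1$. Lemma 5.4 applies with $u=t/4$ and $\delta_0$ a large multiple of $b$. Let $\xi^+,\xi^-$ be the two resulting suprema. If $b\le1$, then $1/(nt^2)\le b$, and so $\mathbf E\xi^\pm\lesssim tb$.

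By (5.6), $\frac12Q_s\ge\frac t4[F(D_s)-\nu(B(s,t))]$. Hence $G_s\le\xi^++\xi^-+\frac t4\nu(B(s,t))$, and (5.7) gives
$$e^s\,\mathbf E|D_s^-|\lesssim\nu(B(s,t))+\alpha_n(\alpha_n/t)^\kappa.$$
For $b>1$ this holds trivially, since $\mu\le1$.

Fix an integer $k$ and let $m=\mu(k-1)$. We have
$$\int_k^{k+1}\nu(B(s,t))\,ds\le2t\,\nu([k-1,k+2])\lesssim tm,\qquad\int_k^{k+1}\mu(s)\,ds\lesssim m.$$
If $m>0$ and $\alpha_nm^{\gamma-1}\le1$, take $t=\alpha_nm^{\gamma-1}$. Otherwise use $e^s|D_s^-|\le\mu(s)$. In both cases
$$\int_k^{k+1}e^s\,\mathbf E|D_s^-|\,ds\lesssim\min(m,\alpha_nm^\gamma).$$
Since $m\le e\mu(s)$ on $[k-2,k-1]$, summation over $k$ and (5.5) prove the bound. The last assertion follows from Proposition 2.1(d), as $\gamma\ge1/2$. □

*Proofs of the auxiliary results:*

**Proof of Lemma 5.4:** We may enlarge $\delta_0$ so that $nu^2\delta_0\ge1$. Let $\delta_j=2^j\delta_0$ and $\xi_j=\sup\{|Z(D)|:F(D)\le\delta_j\}$. The supremum in the lemma is at most
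$$\xi_0+\sum_{j\ge1}(\xi_j-u\delta_j/2)_+.$$
Bousquet's inequality [7] states that for $x>0$,
$$P(\xi_j\ge\mathbf E\xi_j+x)\le\exp\Big(-\frac{nx^2}{2\delta_j+4\mathbf E\xi_j+2x/3}\Big).$$
Since $\mathbf E\xi_j\le u\delta_j/8$, the right side is at most $e^{-nux/11}$ for $x\ge u\delta_j/4$. Integration gives
$$\mathbf E(\xi_j-u\delta_j/2)_+\le\frac{11}{nu}\,e^{-2^j/44}.$$
Sum over $j$ and add $\mathbf E\xi_0\le u\delta_0/8$. □

**Proof of Proposition 5.1:** Let $\mathbb D$ be a countable class of subsets of a set $A$, with VC-dimension at most $V$, and let $p=F(A)$. By Haussler [13], for every finitely supported $P$ the class has an $L_2(P)$-cover of radius $\varepsilon\sqrt{P(A)}$ with at most $(a/\varepsilon)^{2V}$ elements. Here $0<\varepsilon\le1$ and $a$ is universal. Under this condition, the local maximal inequality [9, Corollary 5.1] with envelope $\mathbb 1_A$ states that
$$\omega(\delta)\lesssim\sqrt{z\delta\log(ep/\delta)}+z\log(ep/\delta),\qquad0<\delta\le p.$$
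In particular,
$$\mathbf E\sup_{\mathbb D}|Z(D)|\lesssim\sqrt{zp}+z.\tag{5.15}$$
Let $0<u\le1$ and $\Lambda=\log(e+u^2p/z)$. For $\delta\ge z/u^2$ we have $\log(ep/\delta)\le2\Lambda$. Hence $\omega(\delta)\lesssim\sqrt{z\delta\Lambda}+z\Lambda$, where for $\delta>p$ we use (5.15). So Lemma 5.4 applies with $\delta_0$ a large universal multiple of $z\Lambda/u^2$, and gives
$$\mathbf E\sup_{\mathbb D}\big(|Z(D)|-uF(D)\big)_+\lesssim\frac zu\log\Big(e+\frac{u^2p}z\Big).\tag{5.16}$$

Let $j_0\ge0$ be the least integer with $2^{j_0}t\ge1$. Partition $\mathbf R^d$ into
$$A_0=\{|Y-s|\le t\},\qquad A_j=\{2^{j-1}t<|Y-s|\le2^jt\}\quad(1\le j\le j_0),$$
and the remainder $A_\infty$. Put $u_0=0$, $u_j=2^{j-3}t$ and $u_\infty=1/4$. By (5.6), $\frac12Q_s\ge\sum_ju_jF(D_s\cap A_j)$. Hence
$$G_s\le\sum_j\sum_\pm\Big(|Z(D_s^\pm\cap A_j)|-u_jF(D_s^\pm\cap A_j)\Big).$$
The classes $\{(C\setminus\Gamma_s)\cap A_j\}$ and $\{(\Gamma_s\setminus C)\cap A_j\}$ have VC-dimension at most $V$. Moreover $F(A_j)\le8^{j+1}\nu_t(s)$ for $j\le j_0$. Apply (5.15) on $A_0$ and (5.16) on the other sets. With $N=t^2\nu_t(s)/z$, this gives
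$$\mathbf EG_s\lesssim\sqrt{z\nu_t(s)}+z+\sum_{j\ge1}\frac z{2^jt}\log(e+32^jN)+z\ell.$$
The series is $\lesssim(z/t)(1+\sqrt N)=z/t+\sqrt{z\nu_t(s)}$, and $z\le z\ell\le z/t$. □

**Proof of Lemma 5.2:** Write $h=h_w$. Fix $y$ and put $v(s)=|y-s|/h(s)$. We first show that
$$h(s)\le h(y)(1+v(s))^{3/2}.\tag{5.17}$$
This is clear if $h(s)\le h(y)$. Otherwise, for every $y'$,
$$1+\frac{|y'-s|}{h(s)}\le\Big(1+\frac{|y'-y|}{h(y)}\Big)(1+v(s)).$$
Raising this to the power $-3$ and integrating with respect to $\nu$ gives $w/h(s)^2\ge(1+v(s))^{-3}w/h(y)^2$, which is (5.17).

By (5.17), the set $\{s:v(s)\le a\}$ has measure at most $2h(y)a(1+a)^{3/2}$. Therefore
$$\int\Big(1+\frac{v(s)}\varepsilon\Big)^{-3}ds=\int_0^\infty\frac{3\,\mathrm{Leb}\{v\le\varepsilon u\}}{(1+u)^4}\,du\le6\varepsilon h(y)\int_0^\infty\frac{du}{(1+u)^{3/2}}=12\,\varepsilon h(y).$$
On $\{h\le1\}$ we have $v(s)\ge|y-s|$, so the integral over this set is also at most $\varepsilon$. By (5.8) it is thus at most $24\varepsilon\min(\rho_w(y),1)$. Integrating over $y$ with respect to $\nu$ proves the first assertion. The second is the case $\varepsilon=1$, because $\nu_{h(s)}(s)=w/h(s)^2$. □

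**Proof of Lemma 5.3:** By (2.1) and Fubini's theorem,
$$\int\psi(Y)(f_n-f)\,dx=\int e^s\Big[\int_{D_s^+}\psi(Y)\,dx-\int_{D_s^-}\psi(Y)\,dx\Big]ds.$$
Replacing $\psi(Y)$ by $\psi(s)$ on the right increases the integrand by at most the last two terms of $T_\psi(s)$. It remains to consider
$$I=\int\psi(s)\,e^s\big(|D_s^+|-|D_s^-|\big)\,ds.$$
Let $E(\lambda)=\int_\lambda^\infty\varphi=F(\Gamma(\lambda))-\lambda\varphi(\lambda)$. The function
$$s\mapsto(E_n-E)(e^s)=Z(\Gamma_s)+\Delta_s$$
is locally Lipschitz, with derivative $-e^s(|D_s^+|-|D_s^-|)$ almost everywhere. Integration by parts gives $I=\int\psi'(s)[Z(\Gamma_s)+\Delta_s]\,ds$. Since $\int\psi'(s)\mathbb 1\{Y\ge s\}\,ds=\psi(Y)$ and $0\le\Delta_s\le G_s$, we conclude that
$$I\ge Z(\psi(Y))-\int|\psi'(s)|\,G_s\,ds.\qquad\square$$

## References

[1] Baraud, Y. and Birgé, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* **126** 3888-3912.

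[2] Baraud, Y., Halconruy, H. and Maillard, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

[3] Berthet, P. and Einmahl, J.H.J. (2020). Cube root weak convergence of empirical estimators of a density level set. arXiv:2006.02229.

[4] Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995-1012.

[5] Birgé, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* **17** 1532-1549.

[6] Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970-981.

[7] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495-500.

[8] Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714-735.

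[9] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564-1597.

[10] Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143-1216.

[11] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II. Monterey: Wadsworth.

[12] Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642-2671. (Numbering as in arXiv:1905.12823.)

[13] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217-232.

[14] Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73-85.

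[15] Polonik, W. (1995). Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.* **55** 61-81. (Numbering as in the Heidelberg preprint.)

[16] Polonik, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857-1877.
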